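# Minimal Quasidifferentials of Piecewise Linear Functions in $\mathbb R^n$ and Their Planar Shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(A,B)$ be a pair of polytopes in $\mathbb R^n$, $n\ge2$. For almost every direction we determine the least width of an equivalent pair of compact convex sets. It can be read off from planar projections, and it is attained by polytopes. We deduce that if the equivalent minimal pair is unique up to translation, then it is a pair of polytopes. Without assuming uniqueness, we show that $(A,B)$ is equivalent to a pair of polytopes which becomes a minimal pair, of an arbitrarily close class, when one vertex is added. For general compact convex sets and $n\ge3$, planar projections do not control the size of a minimal pair, even of a reduced one.

**Keywords:** *Quasidifferential, minimal pairs of compact convex sets, polytopes, width*

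**MSC 2020:** Primary 52A20, secondary 52B11, 49J52

## 1. Introduction

In the calculus of Demyanov and Rubinov [4], a function $\varphi:\mathbb R^n\to\mathbb R$ is quasidifferentiable at $x_0$ if its directional derivative has the form

$$\varphi'(x_0;\cdot)=p_A-p_B,$$

where $p_A,p_B$ are the support functions of nonempty compact convex sets. We identify the quasidifferential $(A,-B)$ with the pair $(A,B)$. Two pairs $(A,B)$ and $(C,D)$ give the same derivative exactly when $A+D=B+C$, and they are then called *equivalent*. A pair is *minimal* if it contains no other equivalent pair.

Every pair contains an equivalent minimal pair [11]. In the plane this minimal pair is unique up to translation [5, 16]. In $\mathbb R^3$ it need not be [5], and in general the number of minimal pairs in a class, up to translation, is either one or uncountable [7]. Uniqueness holds in particular for *reduced* pairs $(A,B)$, whose equivalent pairs all have the form $(A+K,B+K)$. Bauer [1] characterized the reduced pairs of polytopes. See [8, 12] for further results.

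Pallaschke and Urbański [12] asked whether every pair of polytopes is equivalent to a minimal pair of polytopes. Grzybowski [6] proved this in $\mathbb R^3$. He asked for an argument that works in higher dimensions, for a bound on the number of vertices, and for a construction. Brandenburg, Grillo and Hertrich [3] describe all decompositions that are linear on the cells of a prescribed complex. In the present problem no complex is prescribed, and the competitors are arbitrary convex sets.

Our results hold in every dimension. Theorem 1 is a min–max formula for the least width in a class of polytopes, valid for almost every direction. Its proof produces a pair of polytopes that can be made smaller only by shrinking one specified face. Theorem 2 shows that adding one vertex makes this pair minimal, although it slightly changes the class. Theorem 3 and Corollary 1 answer the questions above for classes with a unique minimal pair. Theorem 4 restates these results for quasidifferentials, and Theorem 5 shows that the width formula has no analogue for general convex sets. We do not settle the question of [12] for classes with uncountably many minimal pairs in dimension $n\ge4$.

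Some ingredients have known antecedents. Our shadow chains are the coherent monotone paths of [2]. Proposition 2 is a linear instance of the transversality of generic projections [10]. Gluing local decompositions with the help of a large convex function goes back to Hartman [9]. The proof of Theorem 5 uses the idea of a removable set for convex functions [13].

## 2. Main body

For a nonempty compact convex set $C\subset\mathbb R^n$ put

$$H_xC=\{c\in C\mid \langle c,x\rangle=p_C(x)\},\qquad w_C(u)=p_C(u)+p_C(-u).$$

Thus $H_0C=C$. We say that $x$ *exposes* $H_xC$.

Until Theorem 5, $A$ and $B$ are polytopes, $P=A+B$ and $f=p_A-p_B$. We call $C$ *admissible* for $(A,B)$ if $(C,D)$ is equivalent to $(A,B)$ for some $D$, that is, if $p_C-f$ is convex. The difference $w_C-w_D$ depends only on the class, so $w_C$ and $w_D$ are minimized together.

We use three elementary facts.

* If $C$ is admissible for $(A,B)$, then $H_xC$ is admissible for $(H_xA,H_xB)$.
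* If $E$ is a polytope, then $H_yE=H_yH_xE$ for all $y$ near $x$. In particular $p_E=p_{H_xE}$ near $x$.
* If $n\ge2$, a continuous function on $\mathbb R^n$ that is convex near every $x\neq0$ is convex. Indeed, every segment is a limit of segments missing $0$.

Each face $G=H_xP$ is the sum of the faces $G_A=H_xA$ and $G_B=H_xB$, which depend only on $G$. We write $L_G$ for the linear span of $G-G$.

**Definition 1.**

(i) For an edge $k$ of $P$, let $e(k)$ be a vector parallel to $k$ of length $\max(|k_A|-|k_B|,0)$. We call $k$ *double* if neither $k_A$ nor $k_B$ is a point.

(ii) Let $u$ be orthogonal to no edge of $P$. Suppose that every face $H_{v+tu}P$, $t\in\mathbb R$, is a vertex or an edge; this holds for almost every $v$. The edges among these faces form a *shadow chain in the direction $u$*.

(iii) We put
$$\lambda_P(u)=\max\sum_{k}|\langle e(k),u\rangle|,$$
where the sum runs over a shadow chain and the maximum is over all shadow chains in the direction $u$. For a face $G$ we define $\lambda_G$ in the same way from $(G_A,G_B)$.

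A shadow chain projects onto one of the two $u$-monotone boundary arcs of the projection of $P$ to the plane spanned by $u$ and $v$. Hence $\lambda_P$ is computed from planar projections of $(A,B)$.

**Proposition 1.** *If $C$ is admissible and $u$ is orthogonal to no edge of $P$, then $w_C(u)\ge\lambda_P(u)$.*

**Proof.** The convex function $t\mapsto p_C(v+tu)$ has slopes in an interval of length $w_C(u)$. At $x=v+tu$ its slope jumps by $w_{H_xC}(u)$. If $x$ exposes an edge $k$ of $P$, then $H_xC$ is admissible for $(k_A,k_B)$, so this jump is at least $|\langle e(k),u\rangle|$. Summing over a chain gives the claim. ∎

The next two propositions let us join shadow chains chosen independently in different faces.

**Proposition 2.** *Let $L_1,\dots,L_r$ be subspaces of $\mathbb R^n$. Almost every $u$ has the following property. If $v+t_iu\perp L_i$ for some $v$ and some distinct numbers $t_1,\dots,t_r$, then the sum of the subspaces $L_i\cap u^\perp$ is direct.*

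**Proof.** The triples $(u,v,t)$ satisfying the hypothesis form a semialgebraic set, hence a finite union of smooth manifolds. By Sard's theorem, almost every $u$ is a regular value of the projection $(u,v,t)\mapsto u$ on each of them. Take a triple over such a $u$. For every $u'\in\mathbb R^n$ there is a tangent vector $(u',v',t')$, and it satisfies

$$v'+t_iu'+t_i'u\perp L_i,\qquad i=1,\dots,r.$$

Let $y_i\in L_i\cap u^\perp$ and $\sum y_i=0$. Taking scalar products with $y_i$ and adding gives $\langle\sum t_iy_i,u'\rangle=0$. Thus $\sum t_iy_i=0$. The same argument applies to the vectors $t_iy_i$, so $\sum t_i^{\,j}y_i=0$ for every $j\ge0$. Since the Vandermonde matrix is invertible, all $y_i$ vanish. ∎

We call $u\ne0$ *regular* if it is orthogonal to no edge of $P$ and has the property in Proposition 2 for the spaces $L_G$ of every family of distinct faces of $P$. Almost every $u$ is regular.

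Let $u$ be regular and let $v\perp u$ be a unit vector. A face of positive dimension is exposed by at most one point of the line $v+\mathbb Ru$. We denote the faces of positive dimension that do occur by

$$G_i=H_{x_i}P,\qquad x_i=v+t_iu,\qquad t_1>\dots>t_r, \tag{1}$$

and put $L_i=L_{G_i}$. Since $x_i\perp L_i$, the spaces $L_i\cap u^\perp$ form a direct sum.

**Proposition 3.** *In this situation, $\sum_i\lambda_{G_i}(u)\le\lambda_P(u)$.*

**Proof.** Choose $z_i$ so that the line $z_i+\mathbb Ru$ defines a chain of $G_i$ attaining $\lambda_{G_i}(u)$. Because the sum is direct, there is a vector $z$ that defines the same linear functional as $z_i$ on $L_i\cap u^\perp$, for every $i$. Thus $z-z_i-c_iu\perp L_i$ for some numbers $c_i$.

For $t$ in a fixed small interval around $t_i$ and for small $\varepsilon>0$,

$$H_{v+\varepsilon z+tu}P=H_{\varepsilon z+(t-t_i)u}G_i=H_{z_i+\tau u}G_i,\qquad \tau=c_i+\frac{t-t_i}{\varepsilon}.$$

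If $\varepsilon$ is small enough, this interval therefore produces the whole chosen chain of $G_i$.

The unit vectors in the directions $v+tu$ with $t$ outside these open intervals, together with $\pm u/|u|$, form a compact set, and each of them exposes a vertex. This persists after adding $\varepsilon z$ to $v$. So $v+\varepsilon z$ defines a shadow chain of $P$ that is the union of the chosen chains. ∎

We also need a covering by caps in which each cap keeps its own centre.

**Proposition 4.** *Let the unit sphere $S$ of a Euclidean space be divided into relatively open cells by finitely many linear hyperplanes. Let each cell $\sigma$ have an open neighbourhood $U_\sigma\subset S$. Then there are points $v_1,\dots,v_s\in S$ and positive multiples $a_j$ of $v_j$ such that the caps*

$$K_j=\{x\in S\mid\langle a_j,x\rangle>1\}$$

*cover $S$, the point $v_j$ lies in $K_j$ and in no other cap, and $K_j\subset U_\sigma$ for the cell $\sigma$ containing $v_j$.*

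**Proof.** Treat the cells in order of increasing dimension. When $\sigma$ is reached, its relative boundary is covered, so its uncovered part is compact. Choose $\rho\in(0,\pi/2)$ smaller than all earlier radii and than the spherical distance from this part to $S\setminus U_\sigma$.

While $\sigma$ has an uncovered point $v$, add the cap given by $a=v/\cos\rho$. The centres are $\rho$-separated, so this stops. A new centre lies in no earlier cap. Since the radii do not increase, no earlier centre lies in the new cap. ∎

We can now prove the central result.

**Theorem 1.** *Let $A,B\subset\mathbb R^n$ be polytopes. For almost every $u$ there is an equivalent pair of polytopes $(C,D)$, with $C$ in a translate of $L_P$, such that:*

*(a) $w_C(u)=\lambda_P(u)$, and this is the least value of $w_{C'}(u)$ over all admissible compact convex sets $C'$;*

*(b) if $C'$ is admissible and $H_uC\subset C'\subset C$, then $C'=C$;*

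*(c) if $\dim P\ge2$, then $\dim H_uC=\dim P-1$.*

**Proof.** We use induction on $\dim P$. If $P$ is a point, take $(A,B)$ itself. If $P$ is a segment, take for $C$ a parallel segment of length $\max(|A|-|B|,0)$.

Let $\dim P\ge2$. We may translate $A$ and $B$ into $L_P$, work in that space, and replace $u$ by its orthogonal projection. So assume $\dim P=n\ge2$. Fix a regular $u$ for which the theorem holds for $(G_A,G_B)$, for all proper faces $G$. Let $C_G$ be the resulting polytope, translated so that $p_{C_G}(u)=0$. Let $S$ be the unit sphere of $u^\perp$, and let $\pi$ be the orthogonal projection onto $u^\perp$.

*Step 1: a polytope for each half-plane.* For $v\in S$ let

$$\Pi_v=\{sv+tu\mid s\ge0,\ t\in\mathbb R\}\setminus\{0\}.$$

With the notation (1), put $E_v=\sum_iC_{G_i}$. The functional $x_l$ is constant on $C_{G_l}$. Hence

$$F_i:=H_{x_i}E_v=\sum_{l<i}H_{-u}C_{G_l}+C_{G_i}+\sum_{l>i}H_uC_{G_l}. \tag{2}$$

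In particular,

$$H_uF_1=H_uE_v,\qquad H_{-u}F_i=H_uF_{i+1},\qquad H_{-u}F_r=H_{-u}E_v. \tag{3}$$

The faces in (2) and (3) are all the faces of $E_v$ exposed by points of $\Pi_v$. Let $T_v$ be the convex hull of $F_1\cup\dots\cup F_r$. For $x\in\Pi_v$ we have $H_xE_v\subset T_v\subset E_v$, so $p_{T_v}=p_{E_v}$ near $x$.

It follows that $p_{T_v}-f$ is convex near each $x\in\Pi_v$. Indeed, if $x$ exposes a vertex of $P$, then $f$ is linear near $x$. If $x$ exposes $G_i$, then $p_{C_{G_i}}-f$ is convex near $x$, and the other summands of $E_v$ contribute convex functions. Moreover, by Proposition 3,

$$p_{T_v}(u)=0,\qquad p_{T_v}(-u)=\sum_i\lambda_{G_i}(u)\le\lambda_P(u). \tag{4}$$

*Step 2: gluing.* A face $G$ occurs in (1) exactly when $v$ lies in the projection of its relatively open normal cone. The order in which the faces occur is determined by the values of $u$ on them. Hence there is a subdivision of $S$ by finitely many hyperplanes such that $T_v$ is a fixed polytope $T_\sigma$ on each cell $\sigma$.

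Let $U_\sigma$ be the set of $v'\in S$ for which $p_{T_\sigma}-f$ is convex near every point of $\Pi_{v'}$. This set contains $\sigma$. It is open, by homogeneity and the compactness of a half-circle. Take $v_j,a_j,K_j$ from Proposition 4 and write $T_j=T_{v_j}$. Choose $\eta,R>0$ and $\theta\in(0,1)$ such that:

* $\max_j\langle a_j,x\rangle\ge1+\eta$ for all $x\in S$;
* all $T_j$ lie in the ball of radius $R$ about $0$;
* every $x$ with $|\pi x|<\theta|x|$ exposes a vertex of $P$.

Fix $M>2R/(\theta\eta)$ and define

$$C=\operatorname{conv}\bigcup_j\,(T_j+Ma_j),\qquad p_C(x)=\max_j\big(p_{T_j}(x)+M\langle a_j,x\rangle\big).$$

Suppose that $x\neq0$ and $|\pi x|\ge\theta|x|$. Then

$$p_C(x)\ge\big(M(1+\eta)-R/\theta\big)|\pi x|>(M+R/\theta)|\pi x|.$$

Consequently,

$$\text{the index $j$ can attain the maximum at $x$ only if }\ \pi x/|\pi x|\in K_j. \tag{5}$$

For each such $j$, the function $p_{T_j}-f$ is convex near $x$. Thus, near $x$, the function $p_C-f$ is a maximum of convex functions. If instead $|\pi x|<\theta|x|$, then $f$ is linear near $x$.

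So $p_C-f$ is convex near every nonzero point, and hence convex. It is piecewise linear and positively homogeneous, so it equals $p_D$ for a polytope $D$.

Since $a_j\perp u$, formula (4) gives $p_C(u)=0$ and $w_C(u)\le\lambda_P(u)$. Together with Proposition 1, this proves (a). The face $H_uC\subset u^\perp$ contains every $H_uT_j+Ma_j$, so its support function is at least $M-R>0$ on $S$. This proves (c).

*Step 3: proof of (b).* Let $C'$ be admissible with $H_uC\subset C'\subset C$. Fix $j$, use (1) and (2) for $v=v_j$, and put $F_i'=F_i+Ma_j$. The point $x_i$ does not expose a vertex of $P$, so (5) applies to it. As $v_j$ lies only in $K_j$, we obtain $H_{x_i}C=F_i'$.

We have $H_uF_1'\subset H_uC\subset C'$. Suppose that $H_uF_i'\subset C'$ for some $i$. We show that $F_i'\subset C'$.

By (2), $F_i'=C_{G_i}+Y$, where $Y$ is a polytope in a translate of

$$N=\sum_{l\ne i}(L_l\cap u^\perp).$$

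Since $N\subset u^\perp$, regularity gives $N\cap L_i=\{0\}$. Therefore each vertex $y$ of $Y$ is exposed in $Y$ by some $z\perp L_i$. For this $z$ we have $H_zH_{x_i}C=C_{G_i}+y$.

The set $C'\subset C$ meets this face, because it contains $H_uC_{G_i}+y$. Hence

$$H_uC_{G_i}+y\subset H_zH_{x_i}C'\subset C_{G_i}+y.$$

The middle set is admissible for $((G_i)_A,(G_i)_B)$, since $z$ is constant on both of these polytopes. By (b) for $G_i$, it equals $C_{G_i}+y$. This holds for every vertex $y$, so $F_i'\subset C'$.

By (3) we can now pass to $i+1$. Thus $T_j+Ma_j\subset C'$ for every $j$, and $C'=C$. ∎

The only way to shrink the pair in Theorem 1 is to shrink its top face. One additional vertex rules this out.

**Theorem 2.** *Let $A,B\subset\mathbb R^n$ be polytopes, $n\ge2$. For almost every $u$ there is an equivalent pair of polytopes $(C,D)$ with $\dim H_uD=n-1$ and with the following property. If $d$ is a relative interior point of $H_uD$ and*

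$$D_\varepsilon=\operatorname{conv}\big(D\cup\{d+\varepsilon u\}\big),$$

*then $(C,D_\varepsilon)$ is a minimal pair for all sufficiently small $\varepsilon>0$.*

**Proof.** Adding a cube to $A$ and $B$, we may assume $\dim P=n$. Take a regular $u$ and a pair $(C,D)$ from Theorem 1. The faces $H_uA$ and $H_uB$ are points, so $H_uD$ is a translate of $H_uC$ and has dimension $n-1$.

Hence $p_D(x)\ge\langle d,x\rangle+\rho|\pi x|$ for some $\rho>0$. It follows that $p_{D_\varepsilon}=p_D$ outside the closed cone

$$N_\varepsilon=\{x\mid\rho|\pi x|\le\varepsilon\langle u,x\rangle\}. \tag{6}$$

Take $\varepsilon$ so small that $f$ is linear near each nonzero point of $N_\varepsilon$.

Let $(C',D')$ be equivalent to $(C,D_\varepsilon)$, with $C'\subset C$. The function $p_{C'}-f$ equals $p_{D'}$ outside $N_\varepsilon$, and it is convex near each nonzero point of $N_\varepsilon$. So $C'$ is admissible for $(A,B)$.

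By Theorem 1(a), $w_{C'}(u)=w_C(u)$, and therefore $H_uC'\subset H_uC$. On the other hand, $C+D'=D_\varepsilon+C'$ gives

$$H_uC+H_uD'=\{d+\varepsilon u\}+H_uC'.$$

Thus $H_uC'$ contains a translate of the compact set $H_uC$, and the two faces coincide. Theorem 1(b) gives $C'=C$, and then $D'=D_\varepsilon$. ∎

We return to the original class.

**Definition 2.** A pair $(C,D)$ is *narrowest* if $w_C\le w_{C'}$ on $\mathbb R^n$ for every equivalent pair $(C',D')$.

A narrowest pair is minimal, since $p_{C'}\le p_C$ and $w_{C'}\ge w_C$ force $p_{C'}=p_C$.

**Theorem 3.** *Let $(C,D)$ be a pair of compact convex sets equivalent to a pair of polytopes $(A,B)$ in $\mathbb R^n$. The following are equivalent:*

*(i) $(C,D)$ is narrowest;*

*(ii) $C$ and $D$ are polytopes, and in almost every direction $C+D$ has a shadow chain without double edges.*

*If these hold and $A+B$ has $m\ge1$ edges, then $C$ and $D$ have at most $c_nm^{4n}$ vertices, where $c_n$ depends only on $n$.*

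**Proof.** For each direction $u$ and each shadow chain of $P$ in that direction, form the sum of the vectors $e(k)$, oriented so that $\langle e(k),u\rangle\ge0$. These sums make up a finite set $V$.

Assume (i) and put $Q=C+(-C)$. By Theorem 1, $p_Q=w_C=\lambda_P$ almost everywhere. So the sets

$$\{u\mid p_Q(u)=\langle b,u\rangle\},\qquad b\in V,$$

cover almost all of $\mathbb R^n$. On each of them $\nabla p_Q=b$ almost everywhere, and every gradient of $p_Q$ belongs to $Q$. Therefore $Q=\operatorname{conv}(Q\cap V)$.

The summand $C$ of $Q$ is then a polytope with at most $|V|$ vertices. Exchanging the roles of the two sets gives the corresponding statement for $D$.

To bound $|V|$, let $d_1,\dots,d_m$ be the edge vectors of $P$. The signs of the numbers $\langle d_i,x\rangle$ determine $H_xP$. Hence the oriented chain defined by $(u,v)$ is determined by the signs of

$$\langle d_i,u\rangle,\qquad \langle d_i,v\rangle\langle d_j,u\rangle-\langle d_j,v\rangle\langle d_i,u\rangle\quad(i<j).$$

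These are at most $m^2$ polynomials of degree at most two in $2n$ variables. By [14], $s$ such polynomials have at most $c_ns^{2n}$ sign patterns. This proves the bound.

Finally, let $C,D$ be polytopes, and apply Definition 1 to this pair. Along any shadow chain of $C+D$ we have $w_C(u)=\sum_kw_{k_C}(u)$. Each term is at least $|\langle e(k),u\rangle|$, with equality exactly when $k$ is not double. Thus $w_C(u)=\lambda_{C+D}(u)$ exactly when some chain has no double edge. Theorem 1 and the continuity of widths now give the equivalence of (i) and (ii). ∎

**Corollary 1.** *Suppose that a pair of polytopes in $\mathbb R^n$ has only one equivalent minimal pair $(C,D)$ up to translation. Then $(C,D)$ is a pair of polytopes satisfying the conclusions of Theorem 3. It can be found from a finite system of linear equations and inequalities. If $A$ and $B$ are rational, so is a translate of $(C,D)$.*

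**Proof.** By [11], every equivalent pair contains a translate of $(C,D)$. So $(C,D)$ is narrowest, and Theorem 3 applies.

The polytope $Q=C+(-C)$ is known in advance, because $p_Q=\lambda_P$ almost everywhere. Consider the continuous functions $p$ that are linear on each cone of the normal fan of $Q+P$. They form a finite-dimensional space containing $p_C$. In this space the conditions

$$p\ \text{is convex},\qquad p-f\ \text{is convex},\qquad p(x)+p(-x)=p_Q(x)$$

amount to finitely many linear equations and inequalities. Each solution defines a narrowest pair, hence a minimal pair, hence a translate of $(C,D)$.

If $A$ and $B$ are rational, then so are $V$, $Q$ and the linear system. The system then has a rational solution. ∎

**Remark 1.** By [7], it suffices to assume that there are at most countably many minimal pairs up to translation.

The hypothesis is strictly weaker than the existence of a reduced pair in the class. For instance, let $A$ be a pyramid over a polytope $B\subset x^\perp$ of positive dimension, with $H_xA=\{a\}$. Every equivalent pair satisfies $a+H_xD=B+H_xC$, so it contains a translate of $(A,B)$. But $A+B$ has double edges, and by [1] a pair of polytopes is reduced exactly when its sum has none.

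**Corollary 2.** *If $\lambda_P$ is not almost everywhere equal to a convex function, then the class of $(A,B)$ has uncountably many minimal pairs up to translation. If $\lambda_P$ is not almost everywhere equal to a continuous function, then their diameters are unbounded.*

**Proof.** By Theorem 1 and [11], $\lambda_P$ agrees almost everywhere with the infimum of $w_C$ over the minimal pairs $(C,D)$ of the class. This infimum is convex if the minimal pair is unique, and it is Lipschitz if the diameters are bounded. For the first claim, also use [7]. ∎

**Theorem 4.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be piecewise linear, $n\ge2$, and let $x_0\in\mathbb R^n$.*

*(a) If the minimal quasidifferential of $\varphi$ at $x_0$ is unique up to translation, then it is a pair of polytopes.*

*(b) For every nonempty open cone $N$ and every $\delta>0$ there is a piecewise linear function $\psi$ which has a minimal quasidifferential at $x_0$ consisting of polytopes, agrees with $\varphi$ outside $x_0+N$, and satisfies $|\psi(x)-\varphi(x)|\le\delta|x-x_0|$.*

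**Proof.** The derivative $\varphi'(x_0;\cdot)$ is a difference of support functions of polytopes; the argument for this in [6, Theorem 3] works in every dimension. So (a) follows from Corollary 1.

For (b), apply Theorem 2 with $u\in N$ and put

$$\psi(x)=\varphi(x)+(p_D-p_{D_\varepsilon})(x-x_0).$$

Its quasidifferential at $x_0$ is $(C,D_\varepsilon)$. For small $\varepsilon$, the other claims follow from (6) and from $0\le p_{D_\varepsilon}(x)-p_D(x)\le\varepsilon|u||x|$. ∎

The last theorem shows that for general convex sets the least width cannot even be estimated from planar projections.

**Theorem 5.** *Let $n\ge3$ and $\varepsilon>0$. There are compact convex sets $A,B\subset\mathbb R^n$, both containing the unit ball, such that:*

*(a) the pair $(A,B)$ is reduced;*

*(b) on every great circle, $p_A=p_B=1$ outside a set of length at most $\varepsilon$;*

*(c) the orthogonal projection of $(A,B)$ onto any plane is equivalent to a pair of sets of perimeter at most $3\varepsilon$.*

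**Proof.** We construct countably many open spherical caps of radius at most $\pi/3$, coloured red or blue, so that caps of the same colour have disjoint closures.

*Construction of the caps.* Fix a dense sequence in $\mathbb R^n\times\mathbb R^n$. At stage $j$ finitely many caps, called old, are present. Choose linearly independent vectors $x_j,y_j,z_j$ with $|z_j|<1/j$ and with $(x_j,y_j)$ within $1/j$ of the $j$-th term of the sequence. The curve

$$\gamma_j(t)=x_j+ty_j+t^2z_j,\qquad -1\le t\le1,$$

projects radially onto a smooth simple arc $\Gamma_j$ of the sphere.

For generic $x_j$, this arc meets the boundary of each old cap in finitely many points, and none of them lies on two such boundaries. Indeed, the cone over one boundary is contained in a quadric, and the cone over the intersection of two boundaries has dimension at most $n-2$.

Every great circle meets $\Gamma_j$ in at most two points. The length of its intersection with the closed $\rho$-neighbourhood of $\Gamma_j$ is upper semicontinuous as a function of the circle, and it decreases to $0$ with $\rho$. By Dini's argument there is $\rho_j>0$ for which this length is below $2^{-j}\varepsilon$ for all great circles. The new caps will have centres on $\Gamma_j$, and radii smaller than $\rho_j$ and than all old radii.

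Only finitely many uncovered points of $\Gamma_j$ lie on the boundary of an old cap, and each lies on exactly one. At each of them place a small cap of the opposite colour. Make these caps so small that their closures are disjoint, miss the old closed caps of their own colour, and have no endpoint of $\Gamma_j$ on their boundaries. We may also assume that near each small cap, the distance from its centre grows along $\Gamma_j$ at a rate of at least $0.9$.

The part of $\Gamma_j$ still uncovered consists of finitely many disjoint closed arcs. They miss the old closed caps and touch the small caps only at endpoints. Divide each arc into equal steps of small length $s$, and put alternately coloured caps of radius $3s/4$ at the division points. Choose the first colour and the parity of the number of steps so that each end cap differs in colour from the small cap touching that end.

These caps cover the arc. For small $s$, their centres of equal colour are more than $3s/2$ apart, and each centre is at least $0.9s$ from all previously placed caps of its colour. Thus equally coloured closures remain disjoint. This completes stage $j$.

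*The sets and (b).* To a cap with centre $a$ and radius $\rho$ assign the point $a/\cos\rho$. Let $A$ be the closed convex hull of the unit ball and the points assigned to red caps. Define $B$ in the same way from the blue caps.

Then $p_A$ is linear on the cone over each red cap, equals $1$ elsewhere on the sphere, and is at most $2$ on the sphere. The same holds for $p_B$ and the blue caps. The choice of the $\rho_j$ proves (b).

*Proof of (a).* Let $(C,D)$ be equivalent to $(A,B)$. The function

$$g=p_C-p_A=p_D-p_B$$

is Lipschitz, say with constant $L$, and is convex on the cone over each cap. So it is convex near every point of $\gamma_j$. For small $h$ this gives

$$g(\gamma_j(t+h))+g(\gamma_j(t-h))\ge2g\big(\gamma_j(t)+h^2z_j\big)\ge2g(\gamma_j(t))-2L|z_j|h^2.$$

Hence $g(\gamma_j(t))+L|z_j|t^2$ is convex on $[-1,1]$, and

$$g(x_j+y_j+z_j)+g(x_j-y_j+z_j)+2L|z_j|\ge2g(x_j).$$

Passing to subsequences yields $g(x+y)+g(x-y)\ge2g(x)$ for all $x,y$. Thus $g=p_K$ for a compact convex set $K$, and $(C,D)=(A+K,B+K)$.

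*Proof of (c).* Fix a plane. Let $\ell$ be arc length on its unit circle, restricted to the set where $p_A=p_B=1$. The length measure $p_A''+p_A$ of the projection of $A$ has mass $\int p_A\le2\pi+\varepsilon$. It dominates $\ell$, because the absolutely continuous part of $p_A''$ vanishes almost everywhere on a level set of $p_A$. The same holds for $B$.

Subtracting $\ell$ leaves two positive measures of mass at most $2\varepsilon$. They have the same first moment, of norm at most $\varepsilon$. Add to both an atom that cancels this moment. By Minkowski's theorem in the plane [15], the results are the length measures of compact convex sets of perimeter at most $3\varepsilon$. After a translation of one of them, these sets form a pair equivalent to the projection of $(A,B)$. ∎

**Remark 2.** Bauer's criterion says that a pair of polytopes is reduced exactly when its first area measures are mutually singular. This does not extend to general convex sets for $n\ge3$. Averaging (b) over great circles shows that, for small $\varepsilon$, the equalities $p_A=p_B=1$ hold on nearly all of the sphere. Almost everywhere on that set, both first area measures have the same density as that of the ball.

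We finish with a class in which the width formula detects non-uniqueness.

**Example.** Let

$$A=\operatorname{conv}\{(\pm1,0,1),(0,\pm1,-1)\}.$$

Let $B$ be the convex hull of the points $(0,0,\pm2)$ and the middle halves of the four non-horizontal edges of $2A$.

Only two edges of $A+B$ have $e(k)\ne0$. Their vectors are $(2,0,0)$ and $(0,2,0)$, and their relatively open normal cones are

$$\{(0,s,z)\mid |s|<2z\}\qquad\text{and}\qquad\{(s,0,-z)\mid |s|<2z\}.$$

Some line parallel to $u$ meets both cones exactly when $|u_1|+|u_2|<2|u_3|$. Therefore, almost everywhere,

$$\lambda_P(u)=\begin{cases}2|u_1|+2|u_2|,&|u_1|+|u_2|<2|u_3|,\\[2pt] 2\max(|u_1|,|u_2|),&|u_1|+|u_2|>2|u_3|.\end{cases}$$

This function jumps across the boundary between the two regions. By Corollary 2, this single class contains minimal pairs of arbitrarily large diameter.

**Open questions.**

1. For $n\ge4$, does every class of polytopes contain a minimal pair of polytopes? Theorem 2 falls short of this by one vertex.

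2. Condition (ii) of Theorem 3 is necessary for uniqueness of the minimal pair. Can it be completed to a finite condition that is also sufficient? Compare [8, Section 3].

3. What is the smallest exponent that can replace $4n$ in Theorem 3?
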